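# The Value of Cross-Epoch Rollout Budgeting for RL Post-Training

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zong, Wang and Jiang (2026) propose to allocate training rollouts from one budget shared by all epochs, in place of an equal quota per epoch. We ask how much this freedom can be worth when both regimes are run optimally and the prompts' success probabilities must be learned. The answer depends on the number of epochs $K$ and on the ratio $\rho$ of the per-prompt cap to the average allocation. If each sampled prompt receives a full group, the largest possible gain in Bayes value is exactly a factor $2\rho/(\rho+1)$. At $\rho=2$, the setting of their experiments, the factor is $4/3$ even with free group sizes. For large $\rho$, free group sizes make the gain unbounded, with a phase transition at the iterated logarithm $L=\log^*\rho$. The largest gain is asymptotically $K$ below the transition and $2K/(K-L)$ above it, and its maximum over all horizons is $(1+o(1))\log^*\rho$.

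## 1. Introduction

In reinforcement learning with verifiable rewards, a prompt is useful when its rollouts contain both successes and failures. Adaptive schedulers try to find such prompts while training on them. Most divide a fixed number of rollouts within each batch. The CERO scheduler of Zong, Wang and Jiang (2026) also moves rollouts through time, so that one epoch can spend what another leaves unused. Its authors identify this shared budget as the feature that sets their framework apart.

In their fixed-utility model, however, the feature has no value. Any optimal allocation can be dealt evenly over the epochs without changing its utility (Section 2). With stationary prompts, a gain must therefore come from learning. Spending early reveals useful prompts sooner, and spending late uses better information. This leads to our question: *by what factor can the best policy with a shared budget beat the best policy with equal per-epoch quotas?*

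We answer it for independent priors on the success probabilities, keeping CERO's per-prompt cap and its saturating utility of the reward variance. We make three contributions.

First, we find the exact factor for the all-or-nothing allocations that CERO makes. It is $2\rho/(\rho+1)$, and it is already tight for Beta priors. When $\rho=2$, the bound $4/3$ holds for arbitrary allocations.

Second, we show that no constant bound holds when group sizes are free. For every $K$ there are instances in which equal quotas retain only about $1/K$ of the value.

Third, we determine when this can happen. The worst-case factor climbs like $K$ until $K$ is about $\log^*\rho$, and then falls towards $2$ along an explicit curve. The upper and lower bounds match in the leading constant on both sides.

### 1.1 Related Works

**RL Rollout Allocation.** Knapsack RL (Li et al. 2025), VIP (Nguyen et al. 2026) and HORA (Wang et al. 2026) redistribute a fixed batch budget. Zong, Wang and Jiang (2026) introduce the shared budget and bound regret against an offline allocation. A later paper (Zong, Wang, Hu, Jiang and Shen 2026) adds pathwise bounds for estimated and drifting scores. It also compares adaptive with uniform pacing empirically, using groups of fixed size. Neither paper bounds the gap between the optimal values of the two regimes.

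**Budget Constraints in Bandits.** The closest results compare a bandit with $m$ plays per period to a relaxation that limits only the expected total number of plays. Farias and Madan (2011) recover $1/8$ of the relaxation. Guha and Munagala (2013) recover $1/2$ and show that this is the best universal constant. The proof of Theorem 1 improves their guarantee to $\frac12(1+m/M)$ for $M$ arms when $m$ divides $M$. We use their single-arm decomposition and truncation ideas, together with the ratio rule of Smith (1956). Theorem 2 shows that the constant-factor picture fails once plays have variable size, and gives the law that replaces it. Rodriguez Diaz et al. (2023) develop algorithms for restless bandits whose budget can be moved between periods.

**Limited Adaptivity.** Agarwal et al. (2017) show that order $\log^* n$ rounds are necessary and sufficient to identify the most biased of $n$ coins with optimal worst-case sample complexity; see also Jin et al. (2019). Tests with tower-like sizes come from this literature, and random start times are a standard scheduling device (Leighton, Maggs and Rao 1994). Our setting has no identification target or given gap. We must preserve the utility of an arbitrary policy while respecting a cap and a deadline.

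## 2. Problem Formulation

There are $M$ prompts and $K$ epochs. Prompt $i$ has a success probability $p_i$. These are drawn independently from known priors, which may differ between prompts. Given the $p_i$, all rollouts are independent Bernoulli trials.

At the start of epoch $k$, a policy uses past outcomes and its own randomness to choose $N_{i,k}\in\{0,\dots,N_{\max}\}$ for each prompt. We write $N_{\max}=\rho N$, where $N\ge1$ and $\rho\ge2$ are integers. The value of a policy is

$$
\mathbb E\sum_{i=1}^M U_{p_i}\Big(\sum_{k=1}^K N_{i,k}\Big),\qquad U_p(n)=1-e^{-\eta qn},\qquad q=p(1-p),
$$

where $\eta>0$. This is CERO's utility, evaluated at the variance whose posterior mean serves as its score. We compare two optimal values:

- $V^{\rm G}$, under the **global budget** $\sum_{i,k}N_{i,k}\le B:=KMN$;
- $V^{\rm Q}$, under the **quotas** $\sum_iN_{i,k}\le MN$ for every $k$.

The constraints must hold on every sample path. We exclude the trivial instances with $V^{\rm Q}=0$. In the *full-group model*, both regimes are restricted to $N_{i,k}\in\{0,N_{\max}\}$.

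If the $p_i$ are known and group sizes are free, then $V^{\rm G}=V^{\rm Q}$. To see this, list the rollouts of an optimal allocation prompt by prompt and deal them cyclically to the epochs. Each epoch receives at most $MN$ rollouts, of which at most $N_{\max}$ belong to any one prompt.

For free group sizes, define the largest gain on a large prompt pool by

$$
\Gamma(K,\rho)=\limsup_{M\to\infty}\ \sup_{N,\ \eta,\ \text{priors}}\ \frac{V^{\rm G}}{V^{\rm Q}}.
$$

Logarithms are to base 2, and $\log^{(j)}$ is the $j$-fold iterate. Throughout, $L=\log^*\rho$ is the least $j$ with $\log^{(j)}\rho\le1$.

### 2.1 Problem Reformulation

A *plan* is a policy for a single prompt. It obeys the cap and uses only that prompt's outcomes and a private random seed. Its cost is the expectation of its total number of rollouts $\tau$.

Fix an optimal global policy. Let plan $i$ run this policy on the real prompt $i$ and on privately simulated copies of all other prompts. By independence, this preserves the joint law of $p_i$ and the rollouts assigned to prompt $i$. We obtain independent $K$-epoch plans with

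$$
\sum_i\mathbb E\,U_{p_i}(\tau_i)=V^{\rm G},\qquad \sum_i\mathbb E\,\tau_i\le B. \tag{1}
$$

They use full groups if the original policy does. The remaining task is to fit them under the quotas.

## 3. Screening and Plan Design

Fitting plans under quotas means starting some of them late. A general plan can lose almost everything from a delay of one epoch, because it may save its large groups for the end. We therefore replace it with a plan that reaches the cap early.

**Parameters.** Fix $\epsilon\in(0,1/2]$ and put $z=3/\epsilon$. Choose $A\ge4$ such that

$$
42(z+\log v)\le\epsilon^3v\quad\text{for all }v\ge A. \tag{2}
$$

Let $J=\lceil A/\epsilon\rceil$, $J'=\lceil\epsilon^{-2}\rceil$ and $C=J+J'+4$. These depend only on $\epsilon$. Given a price $\mu>0$ per rollout, set

$$
q_0=\mu/\eta,\qquad D=\min\{N_{\max},1/\mu\},\qquad d=\min\{D,1/q_0\}.
$$

If $q_0\ge1/4$, the replacement plan takes no rollouts. Assume from now on that $q_0<1/4$.

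**Variance tests.** These are used only when $q_0D\ge A$. Put $\beta=\max\{1/\rho,\,1/(q_0D)\}$. Define

$$
z_1=z,\qquad z_{j+1}=\min\{2^{z_j},\log(1/\beta)\},
$$

and stop at the first index $T$ with $z_T\ge\log(1/\beta)$. Test $j$ draws $b_j=\lceil6z_j/(\epsilon^2q_0)\rceil$ fresh pairs of rollouts. It passes if at least $(2+\epsilon)q_0b_j$ pairs contain one success and one failure.

**The replacement plan.** The original plan is simulated on a main tape $X_1,X_2,\dots$ of rollouts, kept separate from the test rollouts. Let $0=n_0\le n_1\le\dots\le n_K=\tau$ be its cumulative counts on this tape. After reading $r$ entries, we know whether $\tau\le r$. If $\tau>r$, we also know the least $n_k$ exceeding $r$. Let $\tau^0$ and $\tau^1$ be the values of $\tau$ on the all-failure and all-success tapes. Both are determined by the seed.

The replacement stops as soon as an epoch ends with $r\ge\tau$, or immediately if $\tau=0$. Until then it goes through four stages.

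1. Take as checkpoints the numbers $j\lceil\epsilon d\rceil$ for $1\le j\le J$, together with those of $\tau^0,\tau^1$ that lie in $(0,J\lceil\epsilon d\rceil)$. In each epoch, read up to the next checkpoint.
2. Skip this stage if $r\ge D/2$. Otherwise, in each epoch, read up to the smaller of $\lceil D/2\rceil$ and the least $n_k>r$, and also run the next test. Stop if the test fails. Otherwise, move on once $r\ge D/2$ or all $T$ tests have passed.
3. For $J'$ epochs, read $\lceil\epsilon D\rceil$ entries per epoch.
4. Stop if $D<N_{\max}$. Otherwise read $N_{\max}$ entries per epoch.

### 3.1 Theoretical Motivation

The construction relies on the fact that $q$ controls both utility and information. A prompt with $q<q_0$ is never worth its price. Such a prompt also rarely shows mixed outcomes, so it is cheap to follow each mixed history with about $\epsilon/q_0$ further rollouts. From that scale, each passed test justifies an exponentially larger one, and at most $L$ tests justify the cap.

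This suggests the shape of the answer. Suppose screening takes $\ell$ epochs, leaving $H=K-\ell$ for full groups. A global policy can begin all screening at once and use all $H$ epochs. A quota policy may be able to begin only a $1/K$ share per epoch. It then obtains $(H+(H-1)+\dots+1)/K$ epochs on average, and the ratio is $2K/(H+1)$. The appendices show that this is the worst case, with $\ell$ close to $L$.

## 4. Quota Allocation Algorithms

We use two schedules to turn the plans in (1) into a quota policy.

**Lane scheduling.** Suppose $\rho$ divides $M$. Partition the prompts uniformly at random into $M/\rho$ lanes of size $\rho$, and give each lane $N_{\max}$ rollouts per epoch. Order each lane by decreasing ratio of expected utility to cost.

In the full-group model, run the plans of a lane one after another, skipping their idle epochs, until epoch $K$ ends. With free group sizes and $\rho=2$, run the first plan unchanged and give the second prompt whatever the lane has left in each epoch.

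**Staggered scheduling.** Keep each plan independently with probability $1-M^{-1/4}$, and start it at an independent uniform epoch in $\{1,\dots,K\}$. Serve all requests until the first epoch in which they would exceed the quota, and stop there.

### 4.1 Theoretical Guarantee

**Theorem 1 (exact factors).** *Suppose $\rho$ divides $M$. In the full-group model, every instance satisfies*

$$
V^{\rm G}\le\frac{2\rho}{\rho+1}\,V^{\rm Q}.
$$

*For $\rho=2$, the bound $V^{\rm G}\le\frac43V^{\rm Q}$ also holds with free group sizes. Neither constant can be lowered, even if all prompts share one Beta prior.*

**Theorem 2 (main result).** *Let group sizes be free, and let $\rho\to\infty$ with $L=\log^*\rho$.*

*(i) Uniformly over $K\le L-\log^*L$,*
$$\Gamma(K,\rho)=K-o(1).$$

*(ii) If $K=K(\rho)$ satisfies $(K-L)/\log^*L\to\infty$, then*
$$\Gamma(K,\rho)=(1+o(1))\,\frac{2K}{K-L}.$$

*(iii) Over all horizons,*
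$$L-\log^*L-o(1)\ \le\ \sup_K\Gamma(K,\rho)\ \le\ L+O(1).$$

Bounds for finite $\rho$ appear as (4), (6), (8) and (9) in Appendix B.

## 5. Conclusion

With known utilities, a cross-epoch budget gives no advantage over equal quotas. With learning, it can gain at most a third when the cap is twice the average, and less than a factor of two whenever groups have a fixed size. With free group sizes it can gain a factor of about $\log^*\rho$, and asymptotically no more.

**Limitations.** The results concern the surrogate utility, with known independent priors and success probabilities that stay fixed during training. They do not bound gains in benchmark accuracy or gains caused by drift. Theorem 2 is structural, since $\log^*\rho$ is small at any practical scale and our additive constants are large. Its lower bounds use two-point priors, and it does not give the exact profile within $O(\log^*L)$ epochs of the transition.

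## Appendix A. Proof of Theorem 1

**Step 1: The loss within a lane.** Let $Z=KN_{\max}$, $w_i=\mathbb E\,U_{p_i}(\tau_i)$ and $s_i=\mathbb E\tau_i/Z$. By (1), $\sum w_i=V^{\rm G}$ and $\sum s_i\le M/\rho$. A plan with $s_i=0$ has $w_i=0$ and may be placed anywhere in its lane. Fix the partition, and write $i\prec j$ if $i$ precedes $j$ in the same lane.

With full groups, prompt $j$ receives $\min\{\tau_j,R_j\}$ rollouts, where $R_j=(Z-\sum_{i\prec j}\tau_i)_+$. Since $\tau_j\le Z$, concavity gives

$$
U_{p_j}(\min\{\tau_j,R_j\})\ge (R_j/Z)\,U_{p_j}(\tau_j).
$$

The variable $R_j$ is independent of $(p_j,\tau_j)$. Hence prompt $j$ earns at least $w_j(1-\sum_{i\prec j}s_i)$ in expectation.

With free group sizes and $\rho=2$, the second prompt $j$ receives $Z-\tau_i$ rollouts, independently of $p_j$. It earns at least $(1-s_i)\,\mathbb E\,U_{p_j}(Z)\ge(1-s_i)w_j$. In both cases the total loss is at most $\sum_{i\prec j}s_iw_j$.

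**Step 2: Averaging over partitions.** Put $g_i=\sqrt{s_iw_i}$. If $i\prec j$, the ordering gives $s_iw_j\le s_jw_i$, and so $s_iw_j\le g_ig_j$. Two given prompts share a lane with probability $(\rho-1)/(M-1)$. By two applications of Cauchy–Schwarz, the expected loss is at most

$$
\frac{\rho-1}{M-1}\sum_{i<j}g_ig_j\le\frac{\rho-1}{2M}\Big(\sum_ig_i\Big)^2\le\frac{\rho-1}{2\rho}V^{\rm G}.
$$

This proves both inequalities. We used only (1) and that $U_p$ is concave, nondecreasing and zero at zero. In particular, the argument covers the ordinary bandit reward $U_p(n)=pn$.

**Step 3: Two tools for lower bounds.** As $\eta\to0$, we have $U_p(n)=(1-o(1))\eta qn$ uniformly in $p$ and $n\le Z$. We may therefore use the linear utility $qn$ in examples.

Next, suppose the prompts share a prior, and some $K$-epoch plan has expected utility $w$ and cost at most $\gamma KN$, where $\gamma\ge1$. For $\theta>0$, run it on $\lfloor(1-\theta)M/\gamma\rfloor$ prompts and abort if the budget would be exceeded. By the law of large numbers, the probability of aborting tends to zero. Utilities are bounded and $\theta$ is arbitrary, so

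$$
\liminf_{M\to\infty}V^{\rm G}/M\ge w/\gamma. \tag{3}
$$

**Step 4: Tightness.** Take $K=\rho$ and a common prior, and measure linear utility in units of $N_{\max}\mathbb Eq$. Let $S$ be the event that one full group contains a success. Put $\pi=\mathbb P(S)$ and $\kappa=\mathbb E[q\mathbf 1_S]/\mathbb Eq$.

Consider the plan that takes one group, and takes $\rho-1$ more if $S$ occurs. By (3),

$$
\liminf_{M\to\infty}\frac{V^{\rm G}}M\ge\frac{1+(\rho-1)\kappa}{1+(\rho-1)\pi}.
$$

A full-group quota policy samples at most $M/\rho$ new prompts in epoch $k$. Given the past, each of them still has its prior law, and each receives at most $\rho-k+1$ groups. Summing over $k$ gives $V^{\rm Q}\le M(\rho+1)/2$. For $\rho=2$ the same bound holds with free group sizes: the first epoch is chosen blindly and earns at most $M/2$, and the second earns at most $M$.

For the prior $\mathrm{Beta}(a,1)$ we have $\pi\le aN_{\max}$. Reweighting this prior by $q$ gives $\mathrm{Beta}(a+1,2)$, which stochastically dominates $\mathrm{Beta}(1,2)$. Hence $1-\kappa\le2/(N_{\max}+2)$. Letting $a\to0$ and then $N\to\infty$ gives the ratio $2\rho/(\rho+1)$. ∎

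The bound is also nearly attained at the experimental values $N=8$ and $N_{\max}=16$. Take $K=2$, put vanishing prior mass on $p=1/2$, and put the rest on $p=0$. Then $\pi\to0$ and $\kappa=1-2^{-16}$, so the ratio exceeds $1.3333$.

## Appendix B. Proof of Theorem 2

**Step 1: The value of staggering.** Take independent plans of any length with total cost at most $B$. Let $v(h)$ be their total expected utility after $h$ epochs.

Define the staggered requests as if all of them were served. In any fixed epoch they are independent across prompts. Their sum has mean at most $(1-M^{-1/4})MN$ and variance at most $N_{\max}MN$.

Let $\mathcal E_i$ be the event that the prompts other than $i$ request at most $MN-N_{\max}$ in every epoch. For $M^{3/4}>\rho$, Chebyshev's inequality gives

$$
\mathbb P(\mathcal E_i)\ge1-\frac{K\rho M}{(M^{3/4}-\rho)^2}.
$$

This event is independent of prompt $i$, and on it every request is served. Therefore

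$$
V^{\rm Q}\ge(1-\delta_M)\,\frac1K\sum_{h=1}^Kv(h),
$$

where $\delta_M$ depends only on $(M,K,\rho)$ and tends to zero as $M\to\infty$. Applying this to the plans in (1) and keeping only the term $h=K$ gives

$$
\Gamma(K,\rho)\le K. \tag{4}
$$

**Step 2: Passing to regular plans.** Call a plan *regular* if it lasts at most $K+C$ epochs and, from epoch $L+C+1$ on, takes $N_{\max}$ rollouts in every epoch until it stops for good. The following lemma is proved in Appendix C.

**Lemma 1.** *The replacement plan of Section 3 obeys the cap and is regular. For every $p\in[0,1]$, its total number of rollouts $\tau'$ satisfies*

$$
\mathbb E_p\big[(1+2\epsilon)U_p(\tau')-\mu\tau'\big]\ge\mathbb E_p\big[(1-\epsilon)U_p(\tau)-(1+6\epsilon)\mu\tau\big]-\epsilon\mu N. \tag{5}
$$

Let $\mathcal S$ be the set of pairs $(W,b)$ of total expected utility and total cost attained by collections of regular plans. This set is bounded and contains $(0,0)$. It is convex because each plan may randomize privately.

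Put $B'=(1+7\epsilon)B$. Apply (5) to the plans in (1), integrate over the priors, and sum. Since $MN\le B$,

$$
\sup_{(W,b)\in\mathcal S}\big\{(1+2\epsilon)W-\mu(b-B')\big\}\ge(1-\epsilon)V^{\rm G}
$$

for every $\mu>0$, and by continuity also for $\mu=0$.

The point $(0,0)$ is strictly feasible for the constraint $b\le B'$. Lagrange duality therefore gives

$$
\sup\{(1+2\epsilon)W:(W,b)\in\mathcal S,\ b\le B'\}\ge(1-\epsilon)V^{\rm G}.
$$

Now run each plan only with probability $1/(1+7\epsilon)$. We obtain regular plans of total cost at most $B$ whose utility $W$ is, up to an arbitrarily small error, at least $V^{\rm G}/\chi$. Here

$$
\chi=\frac{(1+2\epsilon)(1+7\epsilon)}{1-\epsilon}.
$$

**Step 3: The upper bound above the transition.** Suppose $K>L+2C$. A regular plan has at most $K-L$ epochs after epoch $L+C$. By concavity, its utility increments in those epochs are nonincreasing on every path. Thus

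$$
v(L+C+h)\ge\frac{h}{K-L}\,W\qquad\text{for }0\le h\le K-L.
$$

With $h_0=K-L-C$, it follows that

$$
\sum_{h=1}^Kv(h)\ge\frac{h_0(h_0+1)}{2(h_0+C)}\,W\ge\frac{h_0-C}{2}\,W.
$$

Step 1 now yields

$$
\Gamma(K,\rho)\le\chi\,\frac{2K}{K-L-2C}. \tag{6}
$$

**Step 4: A hard instance.** Let $2\le\ell<K$ satisfy $\log^{(\ell-1)}\rho\ge K^{14}$. Put

$$
x=\big\lceil(\log^{(\ell-1)}\rho)^{1/7}\big\rceil\ge K^2\ge9,\qquad H=K-\ell.
$$

Take $N=1$. Each prompt is *good*, with $p=1/x$, with probability $1/\rho$. Otherwise it is *bad*, with $p=x^{-9}$. We use linear utility, scaled so that a rollout on a good prompt is worth $1$. A rollout on a bad prompt is then worth at most $2x^{-8}$. All constants in $O(\cdot)$ below are absolute.

Define

$$
y_1=x^7,\quad y_{j+1}=2^{y_j};\qquad t_0=0,\quad t_j=x^{3+8t_{j-1}}.
$$

We claim that

$$
xy_{\ell-1}\le\rho\le y_\ell,\qquad t_\ell^2\le\rho. \tag{7}
$$

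Let $u_1=(x-1)^7$ and $u_{j+1}=2^{u_j}$. The choice of $x$ gives $u_\ell<\rho\le y_\ell$. We have $y_1^2\le u_2$ and $y_{j+1}^2\le2^{y_j^2}$, so induction gives $y_{\ell-1}^2\le u_\ell$. Likewise $t_1^2=x^6\le u_1$ and $\log (t_{j+1}^2)=(6+16t_j)\log x\le t_j^2$ for $j\ge1$, so $t_\ell^2\le u_\ell$. This proves (7).

**Step 5: The global value of the instance.** Use the following plan.

- In epoch 1, take $K$ rollouts. Continue only if at least one succeeds.
- In epoch $j+1$, for $1\le j<\ell$, take $xy_j$ rollouts. Continue only if at least $y_j/2$ succeed.
- In each of the last $H$ epochs, take $\rho$ rollouts.

By (7), the plan obeys the cap. By Chernoff's bounds, a bad prompt passes the check in epoch $j+1$ with probability at most $(2ex^{-8})^{y_j/2}\le1/y_{j+1}$. A good prompt fails it with probability at most $e^{-y_j/8}$.

After the first epoch, bad prompts therefore contribute at most $Kx^{-9}(x^8+Kx)\le2K/x$ to the cost. Good prompts contribute at most $\rho^{-1}(K/x)K\rho=K^2/x$. The total cost is at most $K(1+2K/x)$.

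A good prompt reaches the last phase with probability $(1-O(K/x))K/x$. By (3),

$$
\liminf_{M\to\infty}\frac{V^{\rm G}}M\ge\big(1-O(K/x)\big)\frac{KH}{x}.
$$

**Step 6: The quota value of the instance.** Fix any quota policy. Given the entire history, the posterior of a prompt depends only on its own outcomes. Each success multiplies the likelihood ratio of good to bad by $x^8$, and each failure decreases it. A prompt with at most $s$ successes is therefore good with posterior probability at most $x^{8s}/\rho$.

Let $F$ be the epoch of a prompt's first success, with $F=\infty$ if there is none. Its *age* in epoch $k$ is $\max\{1,k-F+1\}$, which is known before epoch $k$. The prompt *escapes* in the first epoch in which its age is some $j\le\ell$ and its cumulative allocation, including that epoch, exceeds $t_j$.

An escape is decided before that epoch's outcomes are seen. At that moment the prompt has at most $t_{j-1}$ successes. Indeed, it has none if $j=1$. If $j>1$, it had age $j-1$ in the previous epoch and had not escaped.

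At most $KM/t_j$ prompts escape at age $j$ on any path. The expected number of good prompts among them is therefore at most

$$
\frac{x^{8t_{j-1}}}{\rho}\cdot\frac{KM}{t_j}=\frac{KM}{\rho x^3}.
$$

Each receives at most $K\rho$ rollouts. Summing over $j\le\ell$, good prompts that escape contribute at most $K^3M/x^3$.

A prompt that never escapes receives at most $t_\ell$ rollouts up to epoch $F+\ell-1$. Its total is therefore at most $t_\ell+\rho(H+1-F)_+$. By the quota and the posterior bound with $s=0$, the expected number of good prompts with $F=k$ is at most $M/(\rho x)$. Adding the contribution of bad prompts, and using (7) and $x\ge K^2$, we get

$$
\frac{V^{\rm Q}}M\le\frac{H(H+1)}{2x}+\frac{t_\ell}\rho+\frac{K^3}{x^3}+\frac{2K}{x^8}\le\big(1+O(K/x)\big)\frac{H(H+1)}{2x}.
$$

Together with Step 5, this gives

$$
\Gamma(K,\rho)\ge\big(1-O(K/x)\big)\frac{2K}{K-\ell+1}. \tag{8}
$$

**Step 7: A lower bound for every horizon.** Let $K\ge2$ and $N=1$. Now a prompt is good, with $p=1/(K\sqrt\rho)$, with probability $1/\rho$, and otherwise has $p=0$. Linear utility counts the rollouts on good prompts.

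Take $K$ rollouts during the first $\lceil K/\rho\rceil$ epochs. If at least one succeeds, take $\rho$ rollouts in each remaining epoch. There are at least $(K-1)(1-1/\rho)$ such epochs, and the cost is at most $K(1+\rho^{-1/2})$. By (3),

$$
\liminf_{M\to\infty}\frac{V^{\rm G}}M\ge\big(1-O(\rho^{-1/2})\big)\frac{K-1}{\sqrt\rho}.
$$

Under quotas, the rollouts given to good prompts up to and including epoch $F$ have expectation at most $KM/\rho$. The expected number of good prompts with $F=k$ is at most $M/(K\rho^{3/2})$, and each receives at most $\rho(K-k)$ further rollouts. Hence

$$
\frac{V^{\rm Q}}M\le\frac K\rho+\frac{K-1}{2\sqrt\rho}.
$$

It follows that, uniformly in $K\ge2$,

$$
\Gamma(K,\rho)\ge2-O(\rho^{-1/2}). \tag{9}
$$

**Step 8: Combining the bounds.** Let $\operatorname{tow}(0)=1$ and $\operatorname{tow}(j+1)=2^{\operatorname{tow}(j)}$, so that $\rho>\operatorname{tow}(L-1)$. For large $L$ and $3\le K\le L^2$, choose $\ell=\min\{K-1,\ L-\log^*L-1\}$. Then

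$$
\log^{(\ell-1)}\rho>\operatorname{tow}(L-\ell)\ge\operatorname{tow}(\log^*L+1)\ge2^L.
$$

Thus (8) applies with $x\ge2^{L/7}$, and its relative error is $o(1/L)$.

For (i), the case $K=1$ is trivial, and the case $K=2$ follows from (4) and (9). In the remaining cases $\ell=K-1$, so (8) gives $K-o(1)$, which matches (4).

For (ii), the lower bound follows from (8) when $K\le L^2$ and from (9) when $K>L^2$. Since $K-L\to\infty$, inequality (6) gives the upper bound up to a factor $\chi+o(1)$ for each fixed $\epsilon$. Now let $\epsilon\to0$.

For (iii), the lower bound follows from (i). For the upper bound, fix $\epsilon$ with $\chi\le2$. If $K\le L+2C+4$, use (4). Otherwise (6) gives

$$
\Gamma(K,\rho)\le\frac{4K}{K-L-2C}\le L+2C+4.
$$

This completes the proof. ∎

## Appendix C. Proof of Lemma 1

Fix $p$. All probabilities below are conditional on $p$. Write $U=U_p$ and $\phi(n)=U(n)-\mu n$. If $q_0\ge1/4$, then $\phi\le0$, and the empty plan satisfies (5). Assume $q_0<1/4$.

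**Step 1: Properties of the tests.** Stage 1 ends with $r\ge Ad$. If Stage 2 is entered, then $Ad\le r<D/2$ and $r<\tau$. It follows that

$$
d=1/q_0,\qquad q_0D\ge A,\qquad \tau\ge A/q_0. \tag{10}
$$

Since $\log(1/\beta)\le\log\rho\le\operatorname{tow}(L-1)$, there are $T\le L$ tests. The $z_j$ increase, and they at least double at every step except possibly the last. Hence

$$
\sum_jz_j\le3z_T\le3\big(z+\log(q_0D)\big),\qquad\sum_je^{-z_j}\le\sum_j\frac1{z_j}\le\frac3z=\epsilon.
$$

A pair of rollouts is mixed with probability $2q$. If $q\le q_0$, Chernoff's bound shows that test $j$ passes with probability at most $\exp(-\epsilon^2q_0b_j/6)\le e^{-z_j}$. If $q\ge(1+\epsilon)q_0$, it fails with probability at most $\exp(-\epsilon^2q_0b_j/(4+4\epsilon))\le e^{-z_j}$. It uses $2b_j\le14z_j/(\epsilon^2q_0)$ rollouts.

Regard the outcomes of all $T$ tests as drawn in advance. They are independent of the seed and the main tape. The estimates above and (2) give three facts.

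- **(T1)** The tests use at most $\epsilon D$ rollouts in total.
- **(T2)** If $q\ge(1+\epsilon)q_0$, the probability that any test fails is at most $\epsilon$.
- **(T3)** If $q\le q_0$, all tests pass with probability at most $e^{-z_T}\le\beta$. The expected number of test rollouts, up to and including the first failed test, is at most
$$
\frac{14}{\epsilon^2q_0}\Big(z+\sum_{1\le j<T}z_{j+1}e^{-z_1-\dots-z_j}\Big)\le\frac{14(z+2)}{\epsilon^2q_0}\le\frac{\epsilon A}{q_0}.
$$

**Step 2: The cap and regularity.** Stages 1 and 3 use at most $\lceil\epsilon D\rceil\le N_{\max}$ rollouts per epoch. An epoch of Stage 2 starts with $r\ge1$, so it reads fewer than $D/2$ main entries. By (T1), it adds at most $D/2$ test rollouts. The cap therefore holds.

Let Stage 2 last $t$ epochs. Since $t\le L$, the first three stages end by epoch $L+C$.

If Stage 2 continues after $j$ of its epochs, induction gives $n_j\le r<\min\{D/2,\tau\}$. For $t\ge1$ this implies $t\le K$ and $n_{t-1}<N_{\max}$. The original plan obeys the cap, so

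$$
\tau\le(K-t+2)N_{\max}.
$$

This also holds when $t=0$. Stage 4 thus lasts at most $K-t+2$ epochs, and the whole plan lasts at most

$$
(J+2)+t+J'+(K-t+2)=K+C.
$$

The plan is regular.

**Step 3: The loss from stopping early.** Now let $r$ be the final number of main entries read, and put $\tau^-=\min\{r,\tau\}$. We have $\tau^-<\tau$ only after a stop on entering Stage 4 or after a failed test.

- After a stop on entering Stage 4, $D=1/\mu$ and $\tau\ge D/\epsilon$. Hence $\phi(\tau)-\phi(\tau^-)\le1\le\epsilon\mu\tau$.
- After a failed test with $q\le(1+\epsilon)q_0$, the same difference is at most $\epsilon\mu\tau$, because $\phi'\le\epsilon\mu$.
- After a failed test with larger $q$, the difference is at most $U(\tau)$. By (T2) and independence, this case contributes at most $\epsilon\,\mathbb EU(\tau)$ in expectation.

Therefore

$$
\mathbb E\phi(\tau^-)\ge\mathbb E\phi(\tau)-\epsilon\,\mathbb EU(\tau)-\epsilon\mu\,\mathbb E\tau. \tag{11}
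$$

**Step 4: The loss from extra rollouts.** Let $\xi=\tau'-\tau^-$. This consists of the test rollouts and the overshoot $(r-\tau)_+$. According to the stage in which the plan stops, the overshoot is at most $\epsilon d$ in Stage 1, zero in Stage 2, at most $\epsilon D$ in Stage 3, and at most $D\le\epsilon\tau$ in Stage 4.

*Case $q\ge q_0$.* For $n\le\tau'$,

$$
\phi'(n)=\eta q\,(1-U(n))-\mu\ge-\mu U(\tau').
$$

By (T1) and $\mu D\le1$, we have $\mu\xi\le2\epsilon+\epsilon\mu\tau$. Since $U\le1$,

$$
\phi(\tau')\ge\phi(\tau^-)-2\epsilon U(\tau')-\epsilon\mu\tau.
$$

*Case $q<q_0$.* Here we use $\phi(\tau')\ge\phi(\tau^-)-\mu\xi$ and bound the three parts of $\mathbb E\xi$.

First consider the tests. Entry into Stage 2 is independent of their outcomes. By (T3) and (10), they contribute at most $\epsilon\,\mathbb E\tau$.

Next consider overshoot in Stage 1. If $X_1,\dots,X_\tau$ are all equal, then $\tau\in\{\tau^0,\tau^1\}$, and the checkpoints prevent overshoot in this stage. Otherwise the less likely outcome occurs among these entries. By Markov's inequality and Wald's identity, this has probability at most $\min\{p,1-p\}\,\mathbb E\tau\le2q\,\mathbb E\tau$. Since $qd\le1$, this part contributes at most $2\epsilon\,\mathbb E\tau$.

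Finally consider overshoot in Stages 3 and 4, conditional on the seed and the main tape. If $\tau\ge D/2$, it is at most $2\epsilon\tau$. If $\tau<D/2$, then Stage 4 is never reached, and Stage 3 can be reached only by entering Stage 2 and passing every test. By (T3) and (10), the conditional expected overshoot is then zero if Stage 2 is not entered, and otherwise at most

$$
\epsilon D\beta=\epsilon\max\{D/\rho,\ 1/q_0\}\le\epsilon(N+\tau).
$$

Adding the three parts gives $\mathbb E\xi\le5\epsilon\,\mathbb E\tau+\epsilon N$.

In both cases,

$$
\mathbb E\phi(\tau')\ge\mathbb E\phi(\tau^-)-2\epsilon\,\mathbb EU(\tau')-5\epsilon\mu\,\mathbb E\tau-\epsilon\mu N.
$$

Combining this with (11) proves (5). ∎
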